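\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,vmargin=2.5cm,hmargin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\SC}{\mathrm{sc}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{\bf The $1/n$ term of the expected spectral measure of Wigner matrices
with martingale difference entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For Wigner matrices with independent entries, Enriquez and M\'enard identified
the $1/n$ term of the expected spectral moments with a signed measure $\nu$,
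determined by the second and fourth moments of the entries. We replace
independence by the assumption that the entries, read row by row, are martingale
differences with the same conditional second and fourth moments, and with
uniformly bounded moments of every order. The correction to each moment is still
$O(1/n)$, and its possible limits are exactly the perturbations of $\nu$ by an
explicit $L^2$ ball. We also find all possible limit points. Unless the
off-diagonal entries have constant modulus, the ball has positive radius, the
limit may fail to exist, and some limit points are not given by any compactly
supported signed measure.
\end{abstract}

\noindent{\bf MSC 2020 Classification:} 60B20, 60G42.\\
\noindent{\bf Keywords:} Random matrices; martingale differences; finite size
corrections.

\section{Introduction and main results}

Fix $s\ge0$ and $\alpha\ge1$. We consider the Hermitian matrices
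\[
X^{(n)}=\frac1{\sqrt n}\,(W_{i,j})_{1\le i,j\le n},\qquad
W_{j,i}=\overline{W_{i,j}},
\]
built from one infinite array $(W_{i,j})_{i\ge j\ge1}$ such that
$\sup_{i,j}\E|W_{i,j}|^p<\infty$ for every $p$. Read the array row by row, in the
order $(1,1),(2,1),(2,2),(3,1),\dots$, and let $\E_{i,j}$ be the conditional
expectation given the entries which precede $W_{i,j}$. We call $W$ a
\emph{martingale Wigner array} if $\E_{i,j}[W_{i,j}]=0$ for $i\ge j$, if
\[
\E_{i,i}[W_{i,i}^2]=s^2,\qquad\text{and}\qquad
\E_{i,j}[|W_{i,j}|^2]=1,\quad \E_{i,j}[|W_{i,j}|^4]=\alpha\quad\text{for }i>j,
\]
and if it falls in one of the following cases.
\begin{itemize}
\item {\bf Real case} ($r=1$): all the entries are real.
\item {\bf Complex case} ($r=0$): $\E_{i,j}[W_{i,j}^2]=0$ for $i>j$.
\end{itemize}

Let $\mu_n$ be the empirical spectral measure of $X^{(n)}$ and
$m_k(n)=\E[\mu_n(x^k)]$, where $\mu(f)$ stands for $\int f\,d\mu$. Let $\SC$ be
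the semi-circle law and $\omega(dx)=dx/(\pi\sqrt{4-x^2})$ the arcsine law, both on
$[-2,2]$. The Chebyshev polynomials defined by $C_k(2\cos t)=2\cos kt$ satisfy
$\omega(C_kC_l)=2\cdot\one_{k=l}$ for $k,l\ge1$. When the entries are
independent, the theorem of Enriquez and M\'enard \cite{EM} states that
\begin{equation}\label{eq:EM}
m_k(n)=\SC(x^k)+\frac1n\,\nu(x^k)+o\Big(\frac1n\Big)\qquad(k\ge0),
\end{equation}
where, in the present notation,
\[
\nu=\frac r4(\delta_2+\delta_{-2})
+\frac12\Big(-r+(s^2-1-r)\,C_2+(\alpha-2-r)\,C_4\Big)\,\omega .
\]

Our aim is to determine exactly how much of \eqref{eq:EM} remains true for
martingale Wigner arrays. Set
\[
\varrho=\frac83\sqrt{\frac{2(\alpha-1)}{\pi}}\quad\text{(real case)},\qquad
\varrho=\frac23\sqrt{2\pi(\alpha-1)}\quad\text{(complex case)}.
\]
Let $\BB$ be the ball of real sequences $\theta=(\theta_k)_{k\ge5}$ such that
$\sum_k\theta_k^2\le\varrho^2$. For $\theta\in\BB$, define
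\[
\nu^\theta=\nu+\Big(\frac12\sum_{k\ge5}\theta_kC_k\Big)\,\omega ,
\]
where the series converges in $L^2(\omega)$.

\begin{theorem}\label{th:limits}
Every martingale Wigner array satisfies $m_k(n)=\SC(x^k)+O(1/n)$ for each $k$. If
$n(m_k(n)-\SC(x^k))$ converges for each $k$, then there is $\theta\in\BB$ such that
\begin{equation}\label{eq:main}
m_k(n)=\SC(x^k)+\frac1n\,\nu^\theta(x^k)+o\Big(\frac1n\Big)\qquad(k\ge0).
\end{equation}
Conversely, for every $(r,s,\alpha)$ and every $\theta\in\BB$, there is a
martingale Wigner array with these parameters and uniformly bounded entries which
satisfies \eqref{eq:main}.
\end{theorem}

Thus a $1/n$ term, when it exists, is a signed measure with the same atoms as
$\nu$. To describe what happens when it does not exist, we set, for a real
polynomial $f=f_0+\sum_{k\ge1}f_kC_k$,
\[
D_n(f)=n\big(\E[\mu_n(f)]-\SC(f)\big)-\nu(f),\qquad
\|f\|_*=\int_0^1\Big(\sum_{k\ge5}k^2f_k^2\,t^{2k-2}\Big)^{1/2}dt .
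\]

\begin{theorem}\label{th:points}
For every martingale Wigner array and every real polynomial $f$,
\begin{equation}\label{eq:sharp}
\limsup_{n\to\infty}|D_n(f)|\le\varrho\,\|f\|_* .
\end{equation}
For every $(r,s,\alpha)$, there is a martingale Wigner array with uniformly
bounded entries such that every linear form $\Lambda$ on $\mathbb R[x]$ with
$|\Lambda|\le\varrho\|\cdot\|_*$ is the pointwise limit of a subsequence of
$(D_n)$. For this array, \eqref{eq:sharp} is an equality for all $f$. If
$\alpha>1$, some of these forms are not given by any finite signed measure with
compact support.
\end{theorem}

\begin{remark}\label{rk:simple}
The simplest example is real. Take i.i.d.\ centered two-valued variables $V_{i,j}$
with variance $1$ and third moment $\sqrt{\alpha-1}>0$, put independent signs
$\pm s$ on the diagonal, and let
\[
W_{i,j}=V_{i,j}\ \mathrm{sign}\Big(\sum_{a<j}W_{i,a}W_{a,j}\Big)\qquad(i>j),
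\]
ties being broken by fair coins. Then $m_5(n)\sim\varrho/n$, whereas
$\nu(x^5)=0$.
\end{remark}

\begin{remark}\label{rk:gauss}
For the GOE parameters $(r,s^2,\alpha)=(1,2,3)$, every $\theta\in\frac34\BB$ is
also obtained from an array in which each entry has its GOE law and the absolute
values of the entries are independent. Only the signs are correlated.
\end{remark}

\begin{remark}\label{rk:positive}
The new terms come from the conditional third moments
$\E_{i,j}[|W_{i,j}|^2W_{i,j}]$, $i>j$. A martingale Wigner array satisfies
\eqref{eq:EM} unchanged if these depend only on the first $i-1$ rows, or if each
entry is centered given all the other ones.
\end{remark}

One use of \eqref{eq:EM} is to center the central limit theorem for linear
statistics \cite{BY,LP}. Our examples modify its covariance too. Let
$Y_k(n)=n(\mu_n(C_k)-\SC(C_k))$.

\begin{proposition}
For the array constructed in Theorem~\ref{th:limits} from $\theta\in\BB$, the
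family $(Y_k(n))_{k\ge1}$ converges in finite dimensional distributions to a
Gaussian family $(Y_k)$ with means $\nu^\theta(C_k)$. The variances are $s^2$ for
$k=1$, $2(\alpha-1)$ for $k=2$ and $(1+r)k$ for $k\ge3$. Distinct variables are
uncorrelated, except that
\[
\mathrm{Cov}(Y_2,Y_k)=\frac{2k}{k+2}\,\theta_{k+2}\qquad(k\ge3).
\]
If $\alpha>1$, there is also a martingale Wigner array for which $Y_5(n)$ has a
non-Gaussian limit.
\end{proposition}

We now compare these statements with earlier work. For independent entries, the
$1/n$ term of the Stieltjes transform goes back to Khorunzhy, Khoruzhenko and
Pastur \cite{KKP}. The same correction is the mean in the central limit theorem of
Bai and Yao \cite{BY}, and expansions of mixed moments of Wigner matrices are
studied by Gurrola-Viramontes and Mingo \cite{GM}. Erd\H os and Lee \cite{EL}
treat linear statistics of correlated matrices under assumptions of a different
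kind, namely summability of the joint cumulants.

Matrices with a martingale structure were studied by G\"otze and Tikhomirov
\cite{GT}, by G\"otze, Naumov and Tikhomirov \cite{GNT} and, for the row by row
order used here, by Merlev\`ede, Peligrad and Peligrad \cite{MPP}. These authors
obtain the semi-circle law under much weaker moment assumptions than ours. To our
knowledge, the $1/n$ term had not been determined for such matrices. The theorems
above show that it is the first term of the moment expansion at which universality
fails. As in \cite{EM}, all our test functions are polynomials.

\bigskip

The proofs occupy the next section. The enumeration of paths in \cite{EM} is not
available, because a path which uses an edge only once may now contribute. Instead
we add the rows one at a time. The tools are classical: Chebyshev polynomials as in
Johansson \cite{J}, Schur complements and quadratic forms as in \cite{BY}, and
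Lindeberg's replacement method, used for random matrices by Chatterjee \cite{C} and
in \cite{MPP}.

\section{Proof of the theorems}

Choose constants $M_p$ which bound the $L^p$ norms of all the $W_{i,j}$, and of all
centered real or complex Gaussian variables $g$ with $\E|g|^2\le1+s^2$. We write
$Z=\OO(x)$ when $\|Z\|_p\le c_p\,x$ for every $p<\infty$. The constants $c_p$ may
depend on $s$, $\alpha$, the sequence $(M_p)$ and the polynomials involved. They do
not depend on $n$, on matrix indices, or otherwise on the array. For formal power
series in $z$, the notation applies to each coefficient. By H\"older's inequality,
such bounds can be multiplied. We often use Burkholder's inequality
\cite[Theorem~2.10]{HH} for martingale differences $d_t$, in the form
\begin{equation}\label{eq:Burk}
\Big\|\sum_td_t\Big\|_p\le c_p\Big(\sum_t\|d_t\|_p^2\Big)^{1/2}\qquad(p\ge2).
\end{equation}

Let $(U_\ell)_{\ell\ge0}$ be the Chebyshev polynomials of the second kind, which
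are orthonormal for $\SC$. Recall that $\SC(C_k)=-\one_{k=2}$ for $k\ge1$, and that
\[
\frac1{1+z^2-zx}=\sum_{\ell\ge0}U_\ell(x)z^\ell,\qquad
-\log(1+z^2-zx)=\sum_{k\ge1}C_k(x)\frac{z^k}k .
\]
When $n$ is fixed, we write $X$ for $X^{(n)}$.

\subsection{Entries of polynomials of the matrix}

\begin{lemma}\label{lem:entries}
For a fixed polynomial $f$ and fixed $\ell,\ell'\ge1$,
\begin{align}
f(X)_{a,b}&=\SC(f)\,\one_{a=b}+\OO(n^{-1/2}),\label{eq:entry}\\
\sum_{a<j}U_\ell(X)_{j,a}\,U_{\ell'}(X)_{a,j}
&=\frac jn\,\one_{\ell=\ell'}+\OO(n^{-1/2}).\label{eq:partial}
\end{align}
\end{lemma}

\begin{proof}
Let $H$ be a random Hermitian $n\times n$ matrix, with lower triangular entries
$h_1,\dots,h_N$ listed row by row. Call $H$ \emph{tame} if the $h_t$ are martingale
differences, the conditional expectations of $h_t^2$ and $|h_t|^2$ are not random,
$n\E|h_t|^2\le1+s^2$, and $\|\sqrt n\,h_t\|_p\le M_p$ for all $p$. Let $H^\circ$ be
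independent of $H$, with independent centered Gaussian entries $h_t^\circ$ having
the same second moments. A \emph{word} of degree $d$ is an expression
$P(H)=\Pi_0H\Pi_1\cdots H\Pi_d$, where the $\Pi_m$ are deterministic diagonal
projections. We claim that
\begin{equation}\label{eq:word}
P(H)_{a,b}=\E[P(H^\circ)_{a,b}]+\OO(n^{-1/2}),
\end{equation}
uniformly over tame matrices and words of degree $d$.

The expectation in \eqref{eq:word} vanishes for $a\ne b$, as one sees by
conjugating $H^\circ$ with a diagonal matrix of signs. It is bounded for $a=b$,
since a closed walk of length $d$ from $a$ which uses each of its edges at least
twice visits at most $d/2$ other vertices. Hence \eqref{eq:word} implies
\begin{equation}\label{eq:size}
P(H)_{a,b}=\OO(\varepsilon_{a,b}),\qquad
\varepsilon_{a,b}=\one_{a=b}+n^{-1/2}.
\end{equation}
Note that $\sum_b\varepsilon_{a,b}^2\le4$.

We prove \eqref{eq:word} by induction on $d$, the case $d=0$ being trivial. Let
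$H_t$ have entries $h_1,\dots,h_t,h^\circ_{t+1},\dots,h_N^\circ$, and put
$F_t=\E[P(H_t)_{a,b}\mid H]$. We have to bound $F_N-F_0$. Let $(i,j)$ be the $t$-th
position, and let $\hat H_t$ be $H_t$ with this entry and its mirror image set to
zero. The matrix $\hat H_t$ is tame. If the value $h$ is put at position $(i,j)$ of
$\hat H_t$, the $(a,b)$ entry of the word becomes a polynomial
$\sum_{q+q'\le d}c_{t,q,q'}h^q\bar h^{q'}$. Therefore
\[
F_t-F_{t-1}=\sum_{1\le q+q'\le d}
\Big(h_t^q\bar h_t^{q'}-\E\big[(h^\circ_t)^q(\bar h^\circ_t)^{q'}\big]\Big)\,
\E[c_{t,q,q'}\mid H],
\]
and the last factor depends only on $h_1,\dots,h_{t-1}$.

For $q+q'\ge1$, the coefficient $c_{t,q,q'}$ is a sum of boundedly many products of
$q+q'+1$ entries of words in $\hat H_t$ of degree less than $d$. The first factor
has indices $(a,i)$ or $(a,j)$, and the last one has indices $(i,b)$ or $(j,b)$. By
\eqref{eq:size},
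\[
c_{t,q,q'}=\OO(\kappa_t),\qquad
\kappa_t=(\varepsilon_{a,i}+\varepsilon_{a,j})(\varepsilon_{i,b}+\varepsilon_{j,b}).
\]
Both $\sum_t\kappa_t$ and $\sum_t\kappa_t^2$ are $O(n)$. For $q+q'=1$ we have the
better bound
$\OO(\varepsilon_{a,i}\varepsilon_{j,b}+\varepsilon_{a,j}\varepsilon_{i,b})$, and
the squares of these numbers have a bounded sum over $t$.

The terms with $q+q'=1$ and $q+q'=2$ are martingale differences. By
\eqref{eq:Burk}, their sums over $t$ are $\OO(n^{-1/2})$ and
$\OO(n^{-1}\cdot n^{1/2})$. The remaining terms add up to $\OO(n^{-3/2}\cdot n)$ by
the triangle inequality. This proves \eqref{eq:word}.

The matrix $X$ is tame, and the left sides of \eqref{eq:entry} and
\eqref{eq:partial} are linear combinations of entries of words. It remains to
compute their expectations for the Gaussian matrix $X^\circ$, whose law is invariant
under permutations of the indices. By \eqref{eq:EM},
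$\E f(X^\circ)_{a,a}=\SC(f)+O(1/n)$. Similarly, the expectation of the sum in
\eqref{eq:partial} is
\[
\frac{j-1}{n-1}\,\E\big[(U_\ell U_{\ell'})(X^\circ)_{j,j}
-U_\ell(X^\circ)_{j,j}\,U_{\ell'}(X^\circ)_{j,j}\big]
=\frac jn\,\one_{\ell=\ell'}+O(1/n),
\]
where we used \eqref{eq:entry} for $X^\circ$.
\end{proof}

\subsection{The correction is at most of order $1/n$}

Let $\GG_n$ be the $\sigma$-field generated by the first $n$ rows of the array.
Denote the next row by $v_j=W_{n+1,j}$ for $j\le n$, and $w=W_{n+1,n+1}$. If
$B=f(X)$ for a real polynomial $f$, then
\begin{equation}\label{eq:quad}
v^TB\bar v-\Tr B=\sum_{j=1}^n\Big((|v_j|^2-1)B_{j,j}
+2\re\Big(\bar v_j\sum_{a<j}v_aB_{a,j}\Big)\Big).
\end{equation}
Both the inner and the outer sum are sums of martingale differences. By
\eqref{eq:Burk} and \eqref{eq:entry}, the inner sums are $\OO(1)$ and
\eqref{eq:quad} is $\OO(\sqrt n)$. For $B=U_\ell(X)$, we denote \eqref{eq:quad} by
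$Q_\ell$ and the inner sum by
\[
\xi_{\ell,j}=\sum_{a<j}v_a\,U_\ell(X)_{a,j}.
\]
In particular $\xi_{0,j}=0$. The formal series
\[
\eta=\sum_{k\ge1}\eta_k(n)z^k=\frac{zw}{\sqrt n}+\frac{z^2}n\sum_{\ell\ge0}Q_\ell z^\ell
\]
is $\OO(n^{-1/2})$, is $\GG_{n+1}$-measurable, and satisfies $\E[\eta\mid\GG_n]=0$.

Set $G=(1+z^2-zX)^{-1}=\sum_\ell U_\ell(X)z^\ell$ and
$L_n(z)=-\log\det(1+z^2-zX^{(n)})$, so that
\begin{equation}\label{eq:LY}
L_n(z)+\frac{nz^2}2=\sum_{k\ge1}Y_k(n)\frac{z^k}k .
\end{equation}
By \eqref{eq:entry}, we have $\Tr G^m=\OO(n)$ for each $m$, and
\[
\Tr G=n+\OO(\sqrt n),\qquad \Tr G^2=\frac n{1-z^2}+\OO(\sqrt n).
\]

Put $\tilde z=z\sqrt{1+1/n}$. The upper left $n\times n$ block of
$1+\tilde z^2-\tilde zX^{(n+1)}$ is $G^{-1}+z^2/n$, with inverse
$\tilde G=\sum_{m\ge0}(-z^2/n)^mG^{m+1}$. The Schur complement of this block is
$1-\zeta$, where
\begin{align}
\zeta&=\frac{zw}{\sqrt n}+\frac{z^2}n\big(v^T\tilde G\bar v-n-1\big)\notag\\
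&=\eta+\frac{z^2}n(\Tr G-n-1)-\frac{z^4}{n(1-z^2)}+\OO(n^{-3/2}).\label{eq:zeta}
\end{align}
The series $\zeta$ has no constant term and is $\OO(n^{-1/2})$. Consequently
\begin{align*}
L_{n+1}(\tilde z)-L_n(z)&=-\Tr\log\Big(1+\frac{z^2}nG\Big)-\log(1-\zeta)\\
&=-\frac{z^2}n\Tr G+\frac{z^4}{2n(1-z^2)}+\zeta+\frac{\zeta^2}2+\OO(n^{-3/2}).
\end{align*}
When \eqref{eq:zeta} is inserted in the linear term, $\Tr G$ cancels. Since
$\frac12((n+1)\tilde z^2-nz^2)=z^2(1+\frac1{2n})$, we obtain from \eqref{eq:LY}
\begin{equation}\label{eq:rec}
\sum_{k\ge1}\frac{(n+1)^{k/2}Y_k(n+1)-n^{k/2}Y_k(n)}{k\,n^{k/2}}\,z^k
=\eta+\frac{\zeta^2}2-\frac{z^2}{2n(1-z^2)}+\OO(n^{-3/2}).
\end{equation}

The right side is $\eta+\OO(1/n)$. The increments of $n^{k/2}Y_k(n)$ are therefore
martingale differences of size $\OO(n^{(k-1)/2})$, plus terms $\OO(n^{k/2-1})$.
Summing them with the help of \eqref{eq:Burk} gives
\begin{equation}\label{eq:tight}
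Y_k(n)=\OO(1)\qquad(k\ge1).
\end{equation}
This proves the first assertion of Theorem~\ref{th:limits}.

\subsection{Computation of the $1/n$ term}

By \eqref{eq:tight}, we now know that $\Tr G=n+\OO(1)$. Thus $\zeta=\eta+\OO(1/n)$,
and $\zeta^2$ may be replaced by $\eta^2$ in \eqref{eq:rec}. To compute the
conditional mean of $\eta^2$, define
\[
\tau_j=\E_{n+1,j}[|v_j|^2v_j],\qquad
\Theta_k(n)=\frac4n\sum_{j=1}^n\E\big[\re(\bar\tau_j\,\xi_{k-4,j})\mid\GG_n\big]
\quad(k\ge5),
\]
and $\Theta_k(n)=0$ for $k\le4$. These variables are $\OO(1)$.

Under $\E_{n+1,j}$, the product of the $j$-th terms of $Q_\ell$ and $Q_{\ell'}$ in
\eqref{eq:quad} has mean
\begin{multline*}
(\alpha-1)\,U_\ell(X)_{j,j}\,U_{\ell'}(X)_{j,j}
+2(1+r)\re(\xi_{\ell,j}\,\bar\xi_{\ell',j})\\
+2\,U_\ell(X)_{j,j}\re(\bar\tau_j\,\xi_{\ell',j})
+2\,U_{\ell'}(X)_{j,j}\re(\bar\tau_j\,\xi_{\ell,j}).
\end{multline*}
Terms with different indices $j$ are orthogonal given $\GG_n$. Moreover
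\[
\E[\xi_{\ell,j}\,\bar\xi_{\ell',j}\mid\GG_n]
=\sum_{a<j}U_{\ell'}(X)_{j,a}\,U_\ell(X)_{a,j}.
\]
Lemma~\ref{lem:entries} then gives
\begin{equation}\label{eq:cov}
\frac1n\,\E[Q_\ell Q_{\ell'}\mid\GG_n]=\OO(n^{-1/2})+
\begin{cases}
\alpha-1&\text{if }\ell=\ell'=0,\\
\frac12\Theta_{\ell+4}(n)&\text{if }\ell\ge1,\ \ell'=0,\\
(1+r)\one_{\ell=\ell'}&\text{if }\ell,\ell'\ge1.
\end{cases}
\end{equation}
As $w$ is read after $v$, we also have $\E[wQ_\ell\mid\GG_n]=0$. Hence
\[
n\,\E[\eta^2\mid\GG_n]-\frac{z^2}{1-z^2}
=(s^2-1)z^2+(\alpha-2)z^4+\frac{r\,z^6}{1-z^2}
+\sum_{k\ge5}\Theta_k(n)z^k+\OO(n^{-1/2}).
\]
By the definition of $\nu$, the first three terms on the right add up to
$\sum_{k\ge1}\nu(C_k)z^k$.

We sum \eqref{eq:rec} a second time. The martingale differences
$\eta^2-\E[\eta^2\mid\GG_n]=\OO(1/n)$ and the remainders $\OO(n^{-3/2})$ contribute
$\OO(n^{-1/2}\log n)$ to $Y_k(n)$. So, for $n\ge2$,
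\begin{equation}\label{eq:Y}
Y_k(n)=\nu(C_k)+k\sum_{m<n}\Big(\frac mn\Big)^{k/2}\eta_k(m)
+\frac k{2n}\sum_{m<n}\Big(\frac mn\Big)^{k/2-1}\Theta_k(m)
+\OO\Big(\frac{\log n}{\sqrt n}\Big).
\end{equation}
Taking expectations yields
\begin{equation}\label{eq:D}
D_n(C_k)=\frac k{2n}\sum_{m<n}\Big(\frac mn\Big)^{k/2-1}\E[\Theta_k(m)]+o(1).
\end{equation}
Since $D_n(1)=0$, this describes $D_n$ on all polynomials.

Remark~\ref{rk:positive} follows. If $\tau_j$ is $\GG_n$-measurable, then
$\Theta_k(n)=0$ because $\E[\xi_{\ell,j}\mid\GG_n]=0$. If each $v_a$ is centered
given all the other entries, then
$\E[\bar\tau_j\xi_{\ell,j}]=\sum_{a<j}\E[|v_j|^2\bar v_j\,v_a\,U_\ell(X)_{a,j}]=0$.

\subsection{Size of the contribution of third moments}

Let $\gamma=\sqrt{(1+r)(\alpha-1)/2}$. For a complex number $\sigma$ of modulus
one, we have $\E_{n+1,j}[(\re\bar\sigma v_j)^2]\le(1+r)/2$. By the Cauchy--Schwarz
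inequality,
\[
\re(\bar\sigma\tau_j)=\E_{n+1,j}\big[(|v_j|^2-1)\re(\bar\sigma v_j)\big]\le\gamma .
\]
Thus $|\tau_j|\le\gamma$. Let $g$ be a centered Gaussian variable with $\E|g|^2=1$
and $\E g^2=r$. Then $\E|g|$ equals $\sqrt{2/\pi}$ in the real case and
$\sqrt\pi/2$ in the complex case, so that in both cases
\[
\varrho=\tfrac83\,\gamma\,\E|g| .
\]

Fix $K\ge5$. For a real vector $u=(u_5,\dots,u_K)$, set
\[
\xi_j^u=\sum_{k=5}^Ku_k\,\xi_{k-4,j},\qquad
S_n(u)=\frac{4\gamma}n\sum_{j=1}^n\E\big[|\xi_j^u|\bigm|\GG_n\big],\qquad
\Delta_K(n)=\sup_{|u|=1}|S_n(u)-\varrho| .
\]

\begin{lemma}\label{lem:clt}
We have $\E[\Delta_K(n)]\le A_K\,n^{-1/6}$, where $A_K$ depends only on $K$, $s$,
$\alpha$ and $(M_p)$.
\end{lemma}

\begin{proof}
Let $|u|=1$. Write $\xi_j^u=\sum_{a<j}v_ay_a$, where
$y_a=\sum_ku_kU_{k-4}(X)_{a,j}$ is $\GG_n$-measurable. By Lemma~\ref{lem:entries},
\[
\sup_{|u|=1}|y_a|=\OO(n^{-1/2}),\qquad
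\sup_{|u|=1}\Big|\sum_{a<j}|y_a|^2-\frac jn\Big|=\OO(n^{-1/2}).
\]
The function $\psi(x)=(|x|^2+n^{-1/3})^{1/2}$ on $\mathbb C$ is within $n^{-1/6}$ of
$|x|$, and its third derivatives are $O(n^{1/3})$. Replace
$v_{j-1},v_{j-2},\dots,v_1$, in this order, by independent copies of $g$. At each
step the conditional moments of order one and two agree. By Taylor's formula,
$\E[\psi(\xi_j^u)\mid\GG_n]$ changes in total by at most a constant times
\[
n^{1/3}\sum_{a<j}\E\big[1+|v_a|^3\bigm|\GG_n\big]\sup_{|u|=1}|y_a|^3=\OO(n^{-1/6}).
\]
Given $\GG_n$, the resulting sum is distributed as
$g\,(\sum_{a<j}|y_a|^2)^{1/2}$. Since $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$, we get
\[
\sup_{|u|=1}\Big|\E\big[|\xi_j^u|\bigm|\GG_n\big]-\sqrt{j/n}\ \E|g|\Big|
=\OO(n^{-1/6}).
\]
We conclude with $\frac1n\sum_{j\le n}\sqrt{j/n}=\frac23+O(1/n)$.
\end{proof}

Write $\Theta^K(n)=(\Theta_5(n),\dots,\Theta_K(n))$. By definition,
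\begin{equation}\label{eq:scalar}
u\cdot\Theta^K(n)=\frac4n\sum_{j=1}^n\E\big[\re(\bar\tau_j\,\xi_j^u)\mid\GG_n\big].
\end{equation}
If $|\tau_j|\le\beta\gamma$ for all $j$ and some constant $\beta\in[0,1]$, this is
at most $\beta S_n(u)$. In that case
\begin{equation}\label{eq:ball}
|\Theta^K(n)|\le\beta\,(\varrho+\Delta_K(n)).
\end{equation}
The choice $\beta=1$ is always allowed, so every martingale Wigner array satisfies
\begin{equation}\label{eq:meanball}
\limsup_{n\to\infty}\big|\E[\Theta^K(n)]\big|\le\varrho\qquad\text{for every }K.
\end{equation}

\subsection{Construction of the arrays}\label{sec:constr}

We now show that \eqref{eq:meanball} is the only constraint.

\begin{lemma}\label{lem:constr}
For every deterministic sequence $(\theta(n))_{n\ge1}$ in $\BB$, there is a
martingale Wigner array with uniformly bounded entries such that
$\E|\Theta_k(n)-\theta_k(n)|\to0$ for each $k\ge5$.
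\end{lemma}

\begin{proof}
We first need a bounded variable $V$ with
\[
\E V=0,\quad \E|V|^2=1,\quad \E V^2=r,\quad \E|V|^4=\alpha,\quad
\E[|V|^2V]=\gamma .
\]
Let $T_c$ be the centered variable whose two values are the roots of $x^2=1+cx$. Its
moments of order $2$, $3$ and $4$ are $1$, $c$ and $1+c^2$. In the real case, take
$V=T_\gamma$. In the complex case, let $T=T_{2\gamma}/\sqrt2$, which lies between the
roots of $x^2=1+2\gamma x$, and take
\[
V=T\pm\mathrm i\sqrt{1+2\gamma T-T^2}
\]
with an independent fair sign. The five identities follow from $\E T^2=1/2$ and
$|V|^2=1+2\gamma T$.

The diagonal entries will be independent and uniform on $\{\pm s\}$, and the modulus
of every other entry will have the law of $|V|$. The constants $M_p$ and $A_K$ can
therefore be fixed in advance. Choose integers $K(n)\ge5$ tending to infinity so
slowly that $A_{K(n)}n^{-1/6}\to0$.

Suppose that $n$ rows have been built. Let $K=K(n)$ and
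$u=(\theta_5(n),\dots,\theta_K(n))$, and choose $\beta\in[0,1]$ with
$|u|=\beta\varrho$. For $j=1,\dots,n$ in turn, define
\[
v_j=\chi_j\,\sigma_j\,V_j,\qquad \sigma_j=\xi_j^u/|\xi_j^u| .
\]
Here $V_j$ is a copy of $V$ and $\chi_j$ is a random sign with mean $\beta$, the two
being independent of each other and of everything before. When $\xi_j^u=0$, we let
$\sigma_j$ be an independent fair sign. The definition makes sense because $\xi_j^u$
involves only earlier entries, and it produces a martingale Wigner array. We have
$\tau_j=\beta\gamma\sigma_j$ if $\xi_j^u\ne0$, and $\tau_j=0$ otherwise.

Write $\Delta=\Delta_K(n)$. By \eqref{eq:scalar} and \eqref{eq:ball},
\[
u\cdot\Theta^K(n)=\beta S_n(u)\ge|u|^2-|u|\Delta,\qquad
|\Theta^K(n)|\le|u|+\Delta .
\]
Expanding the square, we find $|\Theta^K(n)-u|^2\le4\varrho\Delta+\Delta^2$. Hence
\[
\E|\Theta^K(n)-u|\le2\sqrt{\varrho\,\E\Delta}+\E\Delta,
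\]
which tends to $0$ by Lemma~\ref{lem:clt} and the choice of $K(n)$.
\end{proof}

For a constant sequence $\theta(n)=\theta$, formula \eqref{eq:D} gives
$D_n(C_k)\to\theta_k$ for $k\ge5$ and $D_n(C_k)\to0$ for $k\le4$. This is
\eqref{eq:main}, so the converse part of Theorem~\ref{th:limits} is proved.
Remark~\ref{rk:simple} is the case $\theta=(\varrho,0,0,\dots)$.

For Remark~\ref{rk:gauss}, take a Gaussian diagonal and
$V=|g|\,\mathrm{sign}(|g|-c)$ with $c^2=2\log2$. Then
\[
\E V=\sqrt{2/\pi}\,\big(2e^{-c^2/2}-1\big)=0,\qquad
\E V^3=\sqrt{2/\pi}\,\big(2(c^2+2)e^{-c^2/2}-2\big)=\beta_0\gamma,
\]
where $\gamma=\sqrt2$ and $\beta_0=2\log2/\sqrt\pi>3/4$. The same proof applies,
with $\chi_j$ of mean $\beta/\beta_0$. The absolute values of the off-diagonal
entries are independent copies of $|g|$. Since $\xi_j^u$ is an odd function of
$(v_1,\dots,v_{j-1})$, the law of $v$ given $\GG_n$ is symmetric. Each $v_j$ is
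therefore standard Gaussian.

\subsection{Limits and limit points}

\subsubsection*{Convergent corrections.}

Suppose that $D_n(C_k)\to\theta_k$ for every $k$. By \eqref{eq:D}, $\theta_k=0$ for
$k\le4$. For $k\ge5$, divide \eqref{eq:D} by $n$ and sum over $n\le N$. The numbers
$\E[\Theta_k(m)]$ are bounded, and
\[
\frac k2\sum_{m<n\le N}n^{-k/2-1}=m^{-k/2}-N^{-k/2}+O(m^{-k/2-1}).
\]
It follows that
\[
\theta_k=\lim_{N\to\infty}\frac1{\log N}\sum_{n\le N}\frac{D_n(C_k)}n
=\lim_{N\to\infty}\frac1{\log N}\sum_{m<N}\frac{\E[\Theta_k(m)]}m .
\]
The weights in the last average do not depend on $k$. So \eqref{eq:meanball} and the
triangle inequality give $\sum_{k=5}^K\theta_k^2\le\varrho^2$ for every $K$. This
completes the proof of Theorem~\ref{th:limits}.

\subsubsection*{The set of limit points.}

By \eqref{eq:D}, \eqref{eq:meanball} and the Cauchy--Schwarz inequality,
\[
\limsup_{n\to\infty}|D_n(f)|
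\le\frac\varrho2\int_0^1\Big(\sum_{k\ge5}k^2f_k^2\,x^{k-2}\Big)^{1/2}dx .
\]
The substitution $x=t^2$ turns this into \eqref{eq:sharp}.

Let $\mathcal K$ be the set of linear forms with
$|\Lambda|\le\varrho\|\cdot\|_*$. They vanish on polynomials of degree at most $4$.
The number $\|f\|_*$ is the norm of $t\mapsto(kf_kt^{k-1})_{k\ge5}$ in
$L^1([0,1];\ell^2)$, whose dual is $L^\infty([0,1];\ell^2)$. By the Hahn--Banach
theorem, $\mathcal K$ consists exactly of the forms given by
\[
\Lambda_\phi(C_k)=\int_0^1k\,t^{k-1}\phi_k(t)\,dt\qquad(k\ge5),
\]
with $\phi:[0,1]\to\BB$ measurable. Mollifying $\phi$ shows that the forms with
$\phi$ continuous are dense in $\mathcal K$ for pointwise convergence. This topology
is metrizable and separable. We may thus choose continuous maps $\phi^{(q)}$,
$q\ge1$, such that every element of $\mathcal K$ is a limit point of the sequence
$(\Lambda_{\phi^{(q)}})$.

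Define $1=n_0<n_1<\cdots$ inductively, and put
$\theta(m)=\phi^{(q)}\big(\sqrt{m/n_q}\big)$ for $n_{q-1}\le m<n_q$. By convergence
of Riemann sums, $n_q$ can be taken so large that
\[
\Big|\frac k{2n_q}\sum_{m<n_q}\Big(\frac m{n_q}\Big)^{k/2-1}\theta_k(m)
-\Lambda_{\phi^{(q)}}(C_k)\Big|\le\frac1q\qquad(5\le k\le q).
\]
For the array given by Lemma~\ref{lem:constr}, formula \eqref{eq:D} shows that
$D_{n_q}-\Lambda_{\phi^{(q)}}\to0$ pointwise. Every element of $\mathcal K$ is then a
limit point of $(D_n)$. For each $f$, the Hahn--Banach theorem provides
$\Lambda\in\mathcal K$ with $\Lambda(f)=\varrho\|f\|_*$, so \eqref{eq:sharp} is an
equality.

\subsubsection*{A limit point which is not a measure.}

Let $\alpha>1$. For $k=5,5^2,5^3,\dots$, let $\phi_k$ be $\varrho$ times the
indicator of $[1-\frac1k,1-\frac1{5k})$, and let $\phi_k=0$ for all other $k$. These
intervals are disjoint, so $\Lambda=\Lambda_\phi$ belongs to $\mathcal K$. For
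$k=5^j$ with $j\ge1$,
\[
\varrho\ge\Lambda(C_k)
=\varrho\Big(\big(1-\tfrac1{5k}\big)^k-\big(1-\tfrac1k\big)^k\Big)
\ge\varrho\Big(\frac45-\frac1e\Big)\ge\frac{2\varrho}5,
\]
and $\Lambda(C_k)=0$ for all other $k$.

The Chebyshev coefficients of a smooth function $f$ are
$O(k^{-2}\|f\|_{C^2[-2,2]})$, so $\Lambda$ extends to a distribution supported in
$[-2,2]$. Compactly supported distributions are determined by their moments. Hence a
compactly supported signed measure representing $\Lambda$ would be carried by
$[-2,2]$.

We exclude this by the classical argument with Riesz products (see \cite{Z}).
Consider the real polynomial
\[
P_J=\mathrm{Im}\prod_{j=1}^J\Big(1+\frac{\mathrm i}{2\sqrt J}\,C_{5^j}\Big).
\]
On $[-2,2]$ we have $|P_J|\le(1+1/J)^{J/2}\le\sqrt e$. Since
$C_kC_l=C_{k+l}+C_{k-l}$ for $k>l$, a product of two or more distinct $C_{5^j}$ is a
sum of polynomials $C_k$ with $k=5^{j_1}\pm5^{j_2}\pm\cdots$ and $j_1>j_2>\cdots$.
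No such $k$ is a power of $5$. Therefore
\[
\Lambda(P_J)=\frac1{2\sqrt J}\sum_{j=1}^J\Lambda(C_{5^j})
\ge\frac{\varrho\sqrt J}5\longrightarrow\infty ,
\]
which is impossible for a finite signed measure on $[-2,2]$. This completes the proof
of Theorem~\ref{th:points}.

\subsection{Fluctuations}

We finally prove the Proposition. For the array of Section~\ref{sec:constr} with
constant $\theta$, the second sum in \eqref{eq:Y}, with its prefactor, tends in $L^1$
to $\nu^\theta(C_k)-\nu(C_k)$. The first sum is a sum of martingale differences, whose
fourth moments add up to $O(\sum_{m<n}(m/n)^{2k}m^{-2})=O(1/n)$.

By \eqref{eq:cov} and Lemma~\ref{lem:constr},
$m\,\E[\eta_k(m)\eta_l(m)\mid\GG_m]$ converges in $L^1$ to a constant $\Gamma_{k,l}$.
These constants vanish, except for
\[
\Gamma_{1,1}=s^2,\qquad\Gamma_{2,2}=\alpha-1,\qquad
\Gamma_{k,k}=1+r,\quad\Gamma_{2,k}=\Gamma_{k,2}=\tfrac12\theta_{k+2}\quad(k\ge3).
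\]
The predictable covariation of the martingale parts of $Y_k(n)$ and $Y_l(n)$ thus
converges in $L^1$ to
\[
kl\,\Gamma_{k,l}\int_0^1x^{(k+l)/2-1}\,dx=\frac{2kl}{k+l}\,\Gamma_{k,l}.
\]
The martingale central limit theorem \cite[Corollary~3.1]{HH}, applied to linear
combinations, gives the announced Gaussian limit.

For the last assertion, toss a fair coin to choose between the arrays associated with
$\theta=(\varrho,0,0,\dots)$ and with $-\theta$. By the tower property, the result is
again a martingale Wigner array. The characteristic function of $Y_5(n)$ converges to
$\cos(\varrho t)\,e^{-5(1+r)t^2/2}$. When $\alpha>1$ this function has zeros, so the
limit is not Gaussian.

\end{document}
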